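\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}

\title{\LARGE \bf A Short Proof of the Deterministic Policy Hessian Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Kordabad, Esfahani, Cai and Gros: the Hessian of the performance of a deterministic policy is a model-free matrix plus a correction that vanishes at the optimal policy. We hold the state distribution fixed and expand one performance difference identity. The Hessian of the value function, on which the original proof is built, is never used and need not be assumed to exist. Local superlinear convergence of the Quasi-Newton iteration follows directly. We also make explicit an integrability condition, which is automatic for discounted problems on compact state spaces, and show that the theorem is false without some condition of this kind.
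\end{abstract}

\section{INTRODUCTION}
Policy gradient methods treat a Markov Decision Process (MDP) as the minimization of a closed-loop cost $J(\theta)$ over the parameters of a policy $\pi_\theta$. For deterministic policies, the gradient of $J$ was expressed through the action-value function in \cite{silver}. Newton-type methods call for a similar expression for the Hessian.

For stochastic policies, the Hessian was decomposed in \cite{furmston}, and the terms that become negligible near an optimum were identified. The deterministic case is due to Kordabad, Esfahani, Cai and Gros \cite{kordabad}. Their main result states that $\nabla^2J=H+\gamma\Lambda$, where $H$ involves only the policy and the action-value function, and that $\Lambda$ tends to zero at the optimal policy \cite[Theorems 2 and 3]{kordabad}. The proof expands the Hessian of the value function, regroups the terms into an integral equation for that Hessian, and solves the equation by iterating it with multi-step transition densities. The result has since been applied to model predictive control \cite{brandner} and to the Linear Quadratic Regulator (LQR) \cite{valaei}. Both works take it from \cite{kordabad}.

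The tool used here is the performance difference identity of Kakade and Langford \cite{kakade}. Differentiating such identities is a known idea. Bhandari and Russo \cite[Lemma 6]{bhandari} obtain the first-order policy gradient theorem in this way, and the function $G$ below is their weighted Bellman objective with the weights held fixed. Related higher-order expansions appear in \cite{cao} for Markov chains and in \cite{tang} for stochastic policies.

In this paper, we write the identity in a form in which the second-order variation of the value function cancels. The Hessian formula then follows from a first-order expansion of $\nabla J$, with no integral equation to solve. From it we deduce the limit at the optimal policy and the superlinear convergence. Apart from the Bellman equations, the proofs use only differential calculus and standard facts of integration. One correction to the statement is unavoidable: on an unbounded state space, the assumptions printed in \cite{kordabad} imply neither of its two conclusions. We therefore state the integrability that we use, and give a counterexample in the Appendix.

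\section{Hessian from the Performance Difference}
Consider an MDP with states $s\in\mathcal S\subseteq\R^{n_s}$, inputs $a\in\mathcal A\subseteq\R^{n_a}$, initial density $p_1$, transition density $p(s'|s,a)$, stage cost $\ell(s,a)$ and discount factor $\gamma\in(0,1]$. The parameter of the policy $\pi_\theta:\mathcal S\to\mathcal A$ ranges over an open subset of $\R^{n_\theta}$. Let $V_\theta(s)$ be the expected discounted cost of $\pi_\theta$ from the state $s$. The Bellman equations are
\begin{equation}\label{eq:bellman}
\begin{aligned}
Q_\theta(s,a)&=\ell(s,a)+\gamma\int p(s'|s,a)V_\theta(s')\dd s',\\
V_\theta(s)&=Q_\theta(s,\pi_\theta(s)),
\end{aligned}
\end{equation}
and the performance is
\begin{equation}\label{eq:J}
J(\theta)=\int p_1(s)V_\theta(s)\dd s.
\end{equation}
We abbreviate $p_\theta(s'|s)=p(s'|s,\pi_\theta(s))$ and $P_\theta f(s)=\int p_\theta(s'|s)f(s')\dd s'$. For the closed-loop chain $s_0\sim p_1$, $s_{t+1}\sim p_\theta(\cdot|s_t)$, we write
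\[
\E_s[f]=\sum_{t\ge0}\gamma^t\,\E[f(s_t)]=\int\rho_\theta(s)f(s)\dd s,
\]
where $\rho_\theta$ is the unnormalized discounted state density. Separating the term $t=0$ gives, whenever $\E_s[|f|]<\infty$,
\begin{equation}\label{eq:flow}
\E_s[f-\gamma P_\theta f]=\int p_1(s)f(s)\dd s.
\end{equation}

\begin{Assumption}\label{as:smooth}
The density $p_1$ is continuous. The functions $p$ and $\ell$ with their first two derivatives in $a$, and $\pi_\theta(s)$ with its first two derivatives in $\theta$, are jointly continuous. Here $a$ ranges over an open set containing $\mathcal A$.
\end{Assumption}
This is the continuity part of \cite[Assumptions 1 and 2]{kordabad}. We do not need the global bounds imposed there. The next assumption only serves to take derivatives and limits under integral signs.

\begin{Definition}\label{def:dom}
An integral $\int F(x,v,s)\,\mu(\mathrm{d}s)$ is \emph{dominated in $(x,v)$} if, locally uniformly in $(x,v)$, the function $F$ and its partial derivatives $F_x$, $F_v$, $F_{xx}$, $F_{xv}$ are bounded in norm by a $\mu$-integrable function of $s$.
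\end{Definition}
If these five functions are continuous in $(x,v)$, then by dominated convergence the corresponding derivatives of the integral exist, are continuous, and can be computed under the integral sign. The mixed derivative can be taken in either order.

\begin{Assumption}\label{as:dom}
\leavevmode
\begin{enumerate}
\item For each $s$, $V_v(s)$ is finite and continuously differentiable in the parameter $v$, and $\int p(s'|s,a)V_v(s')\dd s'$ is dominated in $(a,v)$.
\item Every parameter has an open neighborhood $U$ and a measurable $\bar\rho$, with $\rho_\theta\le\bar\rho$ for all $\theta\in U$, such that $\int Q_v(s,\pi_u(s))\,\bar\rho(s)\dd s$ is dominated in $(u,v)\in U\times U$.
\end{enumerate}
\end{Assumption}
The first-order hypotheses of \cite{kordabad} come from \cite{silver}, where $\mathcal S$ is compact and $\gamma<1$. In that setting we have added nothing.

\begin{Lemma}\label{lem:compact}
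If $\mathcal S$ is compact and $\gamma<1$, then Assumption~\ref{as:smooth} implies Assumption~\ref{as:dom}.
\end{Lemma}
\begin{proof}
The verification is in the Appendix.
\end{proof}

In the following, gradients are columns, $\nabla_\theta\pi_\theta$ is an $n_\theta\times n_a$ matrix, and $\nabla_\theta^2\pi_\theta\otimes y=\sum_i y_i\nabla^2_\theta\pi_{\theta,i}$. Derivatives of $Q_\theta$ are evaluated at $(s,\pi_\theta(s))$.

\begin{theorem}[Deterministic Policy Hessian]\label{th:hessian}
Under Assumptions~\ref{as:smooth} and~\ref{as:dom}, $\nabla_a^2Q_\theta$ exists, $J$ is twice differentiable, and
\begin{equation}\label{eq:hessian}
\nabla^2J(\theta)=H(\theta)+\gamma\Lambda(\theta),
\end{equation}
where
\begin{align*}
H(\theta)&=\E_s\big[\nabla^2_\theta\pi_\theta\otimes\nabla_aQ_\theta
+\nabla_\theta\pi_\theta\,\nabla^2_aQ_\theta\,\nabla_\theta\pi_\theta^\top\big],\\
\Lambda(\theta)&=\E_s\big[m_\theta+m_\theta^\top\big],\\
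m_\theta(s)&=\int\nabla_\theta p_\theta(s'|s)\,\nabla_\theta V_\theta(s')^\top\dd s'.
\end{align*}
\end{theorem}
\begin{proof}
Fix $\theta$, so that $\E_s$ refers to the same chain throughout. For $u,v$ near $\theta$, let
\[
G(u,v)=\E_s\big[Q_v(s,\pi_u(s))\big].
\]
By domination, $\nabla_a^2Q_v$ exists, and $G$ has continuous derivatives $G_u$, $G_v$, $G_{uu}$ and $G_{uv}=(\partial_{u_i}\partial_{v_j}G)_{ij}$.

For $\eta$ near $\theta$, put $f=V_\eta-V_\theta$. Then $\E_s[|f|]<\infty$ by Assumption~\ref{as:dom}, and \eqref{eq:bellman} gives
\[
Q_\eta(s,\pi_\eta(s))-Q_\eta(s,\pi_\theta(s))=f(s)-\gamma P_\theta f(s).
\]
So \eqref{eq:flow} becomes the performance difference identity
\begin{equation}\label{eq:pd}
J(\eta)-J(\theta)=G(\eta,\eta)-G(\theta,\eta).
\end{equation}
Differentiating in $\eta$ and writing $h=\eta-\theta$, we get
\begin{align*}
\nabla J(\eta)&=G_u(\eta,\eta)+G_v(\eta,\eta)-G_v(\theta,\eta)\\
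&=G_u(\eta,\eta)+\int_0^1G_{uv}(\theta+\tau h,\eta)^\top h\dd\tau\\
&=G_u+\big(G_{uu}+G_{uv}+G_{uv}^\top\big)h+o(\|h\|),
\end{align*}
where the last line is evaluated at $(\theta,\theta)$. Hence $\nabla^2J(\theta)$ exists and equals $G_{uu}+G_{uv}+G_{uv}^\top$.

The chain rule gives $G_{uu}=H(\theta)$. By \eqref{eq:bellman}, $v$ enters $Q_v(s,\pi_u(s))$ only through $\gamma\int p_u(s'|s)V_v(s')\dd s'$, so $G_{uv}=\gamma\E_s[m_\theta]$. This proves \eqref{eq:hessian}.
\end{proof}

The constant term of the expansion, $\nabla J(\theta)=G_u=\E_s[\nabla_\theta\pi_\theta\nabla_aQ_\theta]$, is the policy gradient theorem of \cite{silver}. The proof also shows why $\nabla^2_\theta V_\theta$ is not needed. It could enter only through $G_{vv}$, which would appear in both terms of \eqref{eq:pd} and cancel.

\begin{Remark}
The calculation in \cite{kordabad} takes for granted that $V_\theta$ can be differentiated twice, also under the integrals in \eqref{eq:bellman} and \eqref{eq:J}, and that $\gamma^t\E[\nabla_\theta^2V_\theta(s_t)]\to0$. If these facts are granted in place of Assumption~\ref{as:dom}, one can cancel before averaging. With $q(u,v)=Q_v(s,\pi_u(s))$ and $f=\nabla^2_\theta V_\theta$, we have at $(\theta,\theta)$
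\[
f-\gamma P_\theta f=f-q_{vv}=q_{uu}+q_{uv}+q_{uv}^\top.
\]
This is the integral equation of \cite{kordabad}. The series defining $\E_s$ of its left side telescopes to $\int p_1f=\nabla^2J(\theta)$, which gives \eqref{eq:hessian} again. Thus no case covered by the original calculation is lost.
\end{Remark}

\section{Convergence of the Quasi-Newton Iteration}
With unit step size, the iteration proposed in \cite{kordabad} is
\begin{equation}\label{eq:QN}
\theta_{k+1}=\theta_k-H(\theta_k)^{-1}\nabla J(\theta_k).
\end{equation}
Its analysis uses the following conditions.

\begin{Assumption}\label{as:rich}
\leavevmode
\begin{enumerate}
\item Some $\pi_{\theta^\star}$ is an optimal policy, so that $V_{\theta^\star}(s)\le V_\theta(s)$ for all $s$ and $\theta$.
\item The Hessian $\nabla^2J$ is continuous at $\theta^\star$, and $\nabla^2J(\theta^\star)$ is invertible.
\end{enumerate}
\end{Assumption}
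This is \cite[Assumption 3]{kordabad}, with Lipschitz continuity weakened to continuity at one point.

\begin{theorem}\label{th:limit}
Under Assumptions~\ref{as:smooth}, \ref{as:dom} and~\ref{as:rich}.1, we have $H(\theta^\star)=\nabla^2J(\theta^\star)$ and
\begin{equation}\label{eq:limit}
\lim_{\theta\to\theta^\star}\Lambda(\theta)=0.
\end{equation}
\end{theorem}
\begin{proof}
For each $s'$, the function $\theta\mapsto V_\theta(s')$ is minimal at $\theta^\star$, so its gradient vanishes there. Hence $m_{\theta^\star}=0$ and $\Lambda(\theta^\star)=0$. Now $\gamma m_\theta(s)$ is the mixed derivative of $Q_v(s,\pi_u(s))$ at $u=v=\theta$. It is therefore continuous in $\theta$ and, near $\theta^\star$, bounded by a function that is integrable against $\bar\rho$. By dominated convergence,
\[
\|\Lambda(\theta)\|\le2\int\|m_\theta(s)\|\,\bar\rho(s)\dd s\longrightarrow0.\qedhere
\]
\end{proof}

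In \cite{kordabad}, the rate of \eqref{eq:QN} is deduced from the Dennis--Mor\'e criterion \cite[Theorem 3.7]{nocedal}, which presupposes that the iterates converge. The usual estimate for Newton's method yields both the convergence and the rate.

\begin{Corollary}
Under Assumptions~\ref{as:smooth}--\ref{as:rich}, the iteration \eqref{eq:QN}, started close enough to $\theta^\star$, is well defined and converges superlinearly to $\theta^\star$.
\end{Corollary}
\begin{proof}
Let $A=\nabla^2J(\theta^\star)$ and $e=\theta-\theta^\star$. By \eqref{eq:hessian} and \eqref{eq:limit}, $H(\theta)\to A$ as $e\to0$, so $H(\theta)^{-1}$ exists and is bounded near $\theta^\star$. Since $\theta^\star$ minimizes $J$, we have $\nabla J(\theta)=Ae+o(\|e\|)$. The error after one step from $\theta$ is thus
\[
H(\theta)^{-1}\big(H(\theta)e-\nabla J(\theta)\big)=o(\|e\|).
\]
On a small ball around $\theta^\star$, its norm is at most $\|e\|/2$. The iterates therefore stay in the ball and converge, and the same estimate shows that the rate is superlinear.
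\end{proof}

\section{Analytical Example}
The scalar LQR problem of \cite{kordabad} illustrates the proof on an unbounded state space. Let $s^+=s+a+w$, with independent $w\sim\mathcal N(0,\sigma^2)$ and $s_0\sim\mathcal N(0,\sigma_0^2)$. Take $\ell=(s^2+a^2)/2$, $\gamma<1$, and $\pi_\theta(s)=-\theta s$ with $0<\theta<2$. Put
\begin{align*}
D_\theta&=1-\gamma(1-\theta)^2,& N_\theta&=\gamma\theta^2+\theta-\gamma,\\
c_\theta&=\frac{1+\theta^2}{2D_\theta},& \kappa&=\sigma_0^2+\frac{\gamma\sigma^2}{1-\gamma}.
\end{align*}
Then $V_\theta(s)=c_\theta\big(s^2+\gamma\sigma^2/(1-\gamma)\big)$, $J(\theta)=\kappa c_\theta$ and $c'_\theta=N_\theta/D_\theta^2$.

The states $s_t$ are centered Gaussians whose variances stay in a compact subset of $(0,\infty)$, locally uniformly in $\theta$. So a multiple of one Gaussian density serves as $\bar\rho$. All integrands in Assumption~\ref{as:dom} are then polynomials times Gaussian densities, and the assumption holds. The example is thus covered, although $\nabla_a\ell$ violates the global bound required in \cite{kordabad}.

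From \eqref{eq:flow} we get $\E_s[s^2]=\kappa/D_\theta$, and so
\[
G(u,v)=\frac{\kappa}{D_\theta}\Big(\frac{1+u^2}{2}+\gamma c_v(1-u)^2\Big)+\frac{\gamma\sigma^2c_v}{(1-\gamma)^2}.
\]
At $u=v=\theta$ this gives
\[
H=G_{uu}=\frac{\kappa N'_\theta}{D_\theta^2},\qquad
\gamma\Lambda=2G_{uv}=-\frac{2\kappa N_\theta D'_\theta}{D_\theta^3}.
\]
The sum is the derivative of $J'=\kappa N_\theta/D_\theta^2$, as Theorem~\ref{th:hessian} asserts. The optimal gain is the positive root of $N_\theta$, where $\Lambda$ vanishes, as Theorem~\ref{th:limit} asserts.

\section{Conclusion}
We derived the deterministic policy Hessian from the single identity $J(\eta)-J(\theta)=G(\eta,\eta)-G(\theta,\eta)$. The model-free matrix $H$ is the second derivative of $G$ in the policy, and $\gamma\Lambda$ is the mixed derivative plus its transpose. The mixed derivative vanishes at an optimal policy because the value of every state is stationary there. The argument differentiates the value function only once and never differentiates the state distribution.

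\section*{Appendix}
\subsection*{Proof of Lemma~\ref{lem:compact}}
\begin{proof}
Let $K$ be a closed ball in the parameter set, with interior $U$, and give $C(\mathcal S)$ the supremum norm. The functions $\ell_v(s)=\ell(s,\pi_v(s))$ and $p_v(s'|s)$ and their gradients in $v$ are uniformly continuous on $\mathcal S\times\mathcal S\times K$, and $\mathcal S$ has finite volume. Hence $\ell_v\in C(\mathcal S)$ and the operator $P_v$ on $C(\mathcal S)$ are continuously differentiable in norm for $v\in U$. Since $\|\gamma P_v\|=\gamma<1$,
\[
V_v=\sum_{t\ge0}\gamma^tP_v^t\ell_v=(I-\gamma P_v)^{-1}\ell_v.
\]
Inversion of bounded operators is continuously differentiable, with derivative $X\mapsto-B^{-1}XB^{-1}$ at $B$. So $v\mapsto V_v$ is continuously differentiable in $C(\mathcal S)$.

It follows that $p(s'|s,a)V_v(s')$, and then $Q_v(s,\pi_u(s))$, are continuous in all their variables, together with the derivatives listed in Definition~\ref{def:dom}. By compactness, they are locally dominated by constants. Finally, let $b$ bound $p_1$ and $p_\theta$ for $\theta\in K$. Every $s_t$ has density at most $b$, so the constant $\bar\rho=b/(1-\gamma)$ will do.
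\end{proof}

\subsection*{Need for an Integrability Condition}
Besides continuity, \cite[Assumptions 1--3]{kordabad} require that $p_1$, $p$ and the first two derivatives of $p$ and $\ell$ in $a$ be bounded, that $J$ be finite somewhere, that some $\pi_{\theta^\star}$ be optimal, and that $\nabla^2J$ be Lipschitz and invertible near $\theta^\star$. The following MDP satisfies all of these conditions and violates both \eqref{eq:hessian} and \eqref{eq:limit}.

Let $\mathcal S=\R$, $\mathcal A=\R^2$ and $\gamma<1$, and let $p_1=\varphi$ be the standard normal density. Put
\[
p(s'|s,a)=\varphi(s')(1+\sin a_1\sin s'),\quad \ell=\sqrt{1+a_2^2}-1.
\]
For real $\theta\ne0$, define
\begin{align*}
d(\theta)&=\int\varphi(s-1/\theta)\sin s\dd s=e^{-1/2}\sin(1/\theta),\\
k(\theta)&=\frac{\theta^2}{1+\gamma d(\theta)\sin\theta},\qquad
f_\theta(s)=k(\theta)\frac{\varphi(s-1/\theta)}{\varphi(s)},
\end{align*}
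and let $f_0=0$. The ratio of densities equals $\exp(s/\theta-1/(2\theta^2))$. Hence $\sqrt{f_\theta(s)}$ is smooth in $(s,\theta)$, and all its derivatives vanish at $\theta=0$. The policy
\[
\pi_\theta(s)=\Big(\theta,\ \sqrt{f_\theta(s)(2+f_\theta(s))}\Big)
\]
is therefore smooth. Its stage cost is $f_\theta(s)$, and $\pi_0$ is optimal because $\ell\ge0$ and $f_0=0$. For $t\ge1$ we have $\E[f_\theta(s_t)]=k(1+d\sin\theta)$, so
\[
J(\theta)=k+\frac{\gamma k(1+d\sin\theta)}{1-\gamma}=\frac{\theta^2}{1-\gamma}.
\]
All the listed conditions hold.

However, $Q_0(s,\pi_u(s))=f_u(s)$ gives $H(0)=0$, and $V_\theta(s)=O(\theta^2)$ for each $s$ gives $\Lambda(0)=0$. Since $J''(0)>0$, \eqref{eq:hessian} fails. Moreover, $V_\theta-f_\theta$ does not depend on $s$, so for $\theta\ne0$
\[
\Lambda(\theta)=\frac{2\cos\theta}{1-\gamma}\,(kd)'(\theta)
=-\frac{2e^{-1/2}}{1-\gamma}\cos\frac1\theta+O(\theta).
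\]
This has no limit as $\theta\to0$, so \eqref{eq:limit} fails as well.

\end{document}
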